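# How Long Must the Winner Keep Winning? Tight Window Bounds for Client-Side Server Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Go-With-The-Winner algorithm, a user tries σ random servers and settles on the first that returns τ consecutive cache hits. We determine, up to a constant factor, the shortest window τ that brings all users to an optimal state with high probability. We consider n servers, a fixed cache size κ, a fixed σ ≥ 2 with κ + σ ≥ 4, and any constant load below the peeling threshold. For Zipf popularity on n items with exponent α < 1, the answer is log n under LRU, FIFO and random replacement. For α ≥ 1 it is $\log n\,(\log n/\log\log n)^\gamma$, where γ = 1 for FIFO and random replacement, and $\gamma=\kappa^\kappa/(\kappa+1)^{\kappa-1}$ for LRU. We also determine the convergence time to within a factor $O((\log\log n)^2)$. With LRU and α ≥ 1, at loads that both support, three choices converge faster than two by a power of log n.

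## I. Introduction

A browser or media player that can reach several servers of a content delivery network must choose among them knowing little about their state. Liu, Sitaraman and Towsley [1] formalized a common solution, called Go-With-The-Winner. Each user sends its requests to a few random candidates, and keeps one of them for good once it has returned τ cache hits in a row. For n users and n LRU caches of size κ, their analysis uses a window $\tau=\Theta(\log^{\kappa+1}n)$ and gives convergence in time $O(\tau\log\log n)$.

### A. The trial window

Every user duplicates at least τ requests, so the window should be short. But an overloaded cache can produce a short streak by chance. How short can the window be, and what does the answer depend on?

The question turns on the sharing of content. When a crowd of users wants the same item from a server, they keep it cached for one another. One of them may then settle on the server although it is overloaded. If the rest of the crowd goes elsewhere, that user is left holding a cache slot.

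The window in [1] is chosen to exclude such mistakes altogether. We show that the algorithm survives κ − 1 slots lost in this way at a server, but not κ. Under LRU, losing all κ slots requires κ crowds of very different sizes that leave in order, largest first. The size of the largest crowd determines the window.

### B. Our contributions

All results assume fixed κ ≥ 1 and σ ≥ 2 with κ + σ ≥ 4, and a constant load below the peeling threshold. We treat *diffuse* popularity, which includes Zipf laws on n items with α < 1. We also treat *concentrated* popularity, which includes α ≥ 1 and every fixed catalog of more than κ items.

*(1)* In Section II we find the critical window for LRU, FIFO and RANDOM replacement. A constant factor above it, the algorithm converges with high probability. A constant factor below it, with high probability it never reaches an optimal state. For LRU, the exponent κ + 1 of [1] becomes 1 in the diffuse case and $1+\kappa^\kappa/(\kappa+1)^{\kappa-1}\sim\kappa/e$ in the concentrated case.

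*(2)* In Section III we show that the convergence time above the critical window is $\Theta(\tau\log\log n)$, with one exception. For LRU with concentrated popularity and two choices, the best time over all windows is larger by a power of log n, which we determine.

For κ = 2, the exponents of log n are as follows.

| Popularity | Policy | Choices | Critical window | Best time |
|---|---|---|---|---|
| diffuse | all three | σ ≥ 2 | 1 | 1 |
| concentrated | FIFO, RANDOM | σ ≥ 2 | 2 | 2 |
| concentrated | LRU | σ ≥ 3 | 7/3 | 7/3 |
| concentrated | LRU | σ = 2 | 7/3 | 23/9 |

## II. The Critical Window

### A. Problem formulation

There are n servers and ⌊cn⌋ users. Each user independently picks an item from a distribution $p_1\ge p_2\ge\cdots$, and a uniformly random ordered list of σ distinct candidate servers. We call these choices the *placement*. They form a hypergraph whose vertices are servers and whose edges are users.

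The constants κ ≥ 1, σ ≥ 2 and c > 0 satisfy κ + σ ≥ 4 and
$$c<c^*=\min_{x>0}\frac{x}{\sigma\,\mathbb P(\mathrm{Poisson}(x)\ge\kappa)^{\sigma-1}}.$$
This is the threshold for a nonempty (κ+1)-core [3]. For κ = 2 it exceeds 1.5 for both σ = 2 and σ = 3.

Popularity is *diffuse* if $p_1\le n^{-\Omega(1)}$, and *concentrated* if $p_{\kappa+1}\ge(\log n)^{-O(1)}$.

Each cache holds κ items, starts empty, and admits the requested item on every miss. A full cache evicts the least recently requested item (LRU), the earliest admitted item (FIFO), or a uniformly random item (RANDOM).

We write $L=\log n/\log\log n$, and "w.h.p." means with probability 1 − o(1). Implied constants do not depend on n or τ. We assume τ ≤ n throughout.

### B. The GoWithTheWinner algorithm

Each user has an independent Poisson clock of rate 1. Whenever its clock rings, an undecided user requests its item from all its candidates. Once a candidate has returned τ consecutive hits, the user *decides* on it, breaking ties by list order. Its later requests go to that server alone.

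A user is *attached* to the servers that still receive its requests. A server is *overbooked* if its attached users want more than κ distinct items. A state is *optimal* if all users have decided and no server is overbooked. The *convergence time* T is the first time the state is optimal, and T = ∞ if it never is.

### C. Analysis of the window

*Definitions.* At a given server, let $N_a(t)$ be the number of attached users that want item a. It never increases. An item is *committed* at the server if a user that wants it has decided there.

Let B be a set of κ items other than a. The *exposure* against B of a user that wants a is $\psi(N_a;(N_b)_{b\in B})$, where
$$\psi(N;N_1,\dots,N_\kappa)=\begin{cases}\prod_i\min(1,N_i/N)&\text{for LRU},\\ \min_i\min(1,N_i/N)&\text{for FIFO and RANDOM}.\end{cases}$$
This function is nonincreasing in N and nondecreasing in each $N_i$.

For 1 ≤ i ≤ κ, put $x_i=\frac1\kappa(1+\frac1\kappa)^{i-1}$ for LRU, and $x_i=1$ for FIFO and RANDOM. For LRU we have $\kappa x_i-\sum_{j<i}x_j=1$. Hence, for each policy and every ρ ≥ 1,
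$$\psi(\rho^{x_i};\rho^{x_1},\dots,\rho^{x_{i-1}},1,\dots,1)=1/\rho.\tag{1}$$
Let $\gamma=1/x_\kappa$. The critical window will be
$$w=\begin{cases}\log n&\text{for diffuse popularity},\\ L^\gamma\log n&\text{for concentrated popularity}.\end{cases}$$

**Lemma 1.** *There is a constant K = K(κ) ≥ 1 with the following property. Suppose that a server has a fixed set of users, that its latest request was for a, and that $N_b\ge1$ for all b ∈ B. Let q be the probability that the next request of a given user u that wants a is a miss. Then q ≥ ψ/K, where ψ is the exposure of u against B. If no item outside B ∪ {a} is wanted or cached, then also q ≤ Kψ.*

*Proof.* Write $N=N_a$.

*LRU.* Consider the event that every item of B is requested between the next request of u and the preceding request for a. This event implies a miss, and it is equivalent to a miss under the extra hypothesis.

The requests before the next one of u form an i.i.d. sequence of geometric length, so their law is unchanged by reversal. Reading them backwards, the event has probability
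$$\mathbb E\prod_{b\in B}\big(1-e^{-XN_b/N}\big),\qquad X\sim\mathrm{Exp}(1).$$
Restricting to X ≥ 1 shows that this is at least $e^{-1}2^{-\kappa}\psi$. It is at most $\psi\,\mathbb E(1+X)^\kappa$.

*FIFO and RANDOM, lower bound.* The cache sees only items, so we may assign the requests for a to the N users afterwards, independently and uniformly. Since $(1-1/N)^{N-1}\ge1/e$,
$$q\ge\frac1{eN}\,\mathbb E[\text{number of misses among the next }N\text{ requests for }a].$$
Let M = ψN, so that $1\le M\le N_b$ for all b ∈ B. These N requests contain at least M/4 disjoint groups of ⌈1/ψ⌉ consecutive requests.

Measured from the preceding request for a (or from the present, for the first group), a group lasts a Gamma time of mean at least 1/M. By the Paley–Zygmund inequality, it lasts at least 1/(2M) with probability at least 1/8. Split the initial period of length 1/(2M) into κ equal parts. Independently, with probability at least $(1-e^{-1/(2\kappa)})^{\kappa^2}$, each part contains requests for all of B.

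While a is cached, each such part forces an eviction. Thus FIFO evicts a, and RANDOM does so with probability at least 1/κ. Each group therefore contains a miss with probability Ω(1), and q = Ω(M/N).

*FIFO and RANDOM, upper bound.* Let b ∈ B minimize $N_b$. Once b is out of the cache, nothing is evicted until b is requested. So a period without requests for b has at most κ evictions in expectation. The expected number of evictions before the next request of u is thus at most $\kappa(N_b+1)+N_b$. After an eviction of a, the next request for a belongs to u with probability 1/N. Hence $q\le\min(1,(2\kappa+1)N_b/N)$. ∎

Put $t_{\max}=\tau\log^2n$. We use two standard consequences of Chernoff bounds. W.h.p. every server has degree at most 2L. If $\tau\ge C_1\log n$ for a large constant $C_1$, then w.h.p. every clock rings between τ and 3τ times in each interval $[2i\tau,2(i+1)\tau)$ that meets $[0,t_{\max}]$.

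Call a server *ρ-lucky* if some user decides on it by time $t_{\max}$ although, for some fixed B, its exposure against B is at least 1/ρ just after each of the first τ − 1 requests of its winning streak.

**Lemma 2.** *Let $C_1$ be a large constant, $\tau\ge C_1\log n$, and $\rho_0=\tau/(C_1\log n)$. W.h.p. no server is $\rho_0$-lucky.*

*Proof.* Condition on the placement. Fix a user u, a candidate s of u, and a set B. Let $t_i$ be the time of the i-th ring of u. Set $Z_i=1$ if any of the following holds, and $Z_i=0$ otherwise:

- just after $t_i$, user u is not attached to s or has exposure below $1/\rho_0$;
- some user leaves s during $(t_i,t_{i+1})$;
- the request of u at $t_{i+1}$ misses at s.

Until a user leaves, s behaves as if its users were fixed. So Lemma 1 gives $Z_i=1$ with probability at least $1/(K\rho_0)$, conditionally on the history up to $t_i$.

In a lucky streak only the second alternative can occur, and it occurs at most 2L times. A lucky streak with a given starting index therefore has probability at most
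$$\mathbb P\big(\mathrm{Bin}(\tau-1,1/(K\rho_0))\le2L\big)\le n^{-C_1/(16K)}.$$
There are at most $n^3$ choices of u, s, B and a starting index up to $2t_{\max}$. ∎

The next lemma is the source of the exponent γ.

**Lemma 3.** *Let ρ ≥ 1 and 1 ≤ k ≤ κ. Suppose that s is not ρ-lucky, and that at some time $t\le t_{\max}$ it is overbooked and has k committed items. Then more than $\rho^{x_k}$ of its original users want the same item.*

*Proof.* Choose a set I of κ + 1 items wanted at s at time t, including the k committed ones. Since s is not lucky, each committed item a had exposure below 1/ρ against I ∖ {a} at some time before t. Label these items $a_1,\dots,a_k$ so that the corresponding times satisfy $t_1\ge\dots\ge t_k$.

We show by induction that $N_{a_i}(t_i)>\rho^{x_i}$. At time $t_i$ every item of I has a user. Moreover, $N_{a_j}(t_i)\ge N_{a_j}(t_j)>\rho^{x_j}$ for j < i. If $N_{a_i}(t_i)\le\rho^{x_i}$, then (1) and monotonicity give exposure at least 1/ρ, a contradiction. ∎

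Given thresholds β(s), a round of *β-peeling* removes, in parallel, all users of every server s that has at most β(s) remaining users.

**Lemma 4.** *Let $\tau\ge C_1\log n$. W.h.p. the following holds for all thresholds β. Suppose that, up to time $t_{\max}$, each server s has more than β(s) undecided users whenever it is overbooked. If β-peeling removes all users in $R\le\frac14\log^2n$ rounds, then T ≤ 4τR.*

*Proof.* We first show that a server that is not overbooked stops missing within time τ, except with probability $e^{-\Omega(\tau)}$. Let I be the set of at most κ items still wanted there.

Under LRU and FIFO, each item of I misses at most once more, and we call every miss *progress*. Under RANDOM, the number of cached items of I never falls, and we call an increase *progress*. In both cases progress occurs at most κ times. While an attached user's item is uncached, each unit of time brings progress with probability at least 1/(2κ). Once all such items are cached, there are no more misses. The claim follows, and we apply it to every server at every time $4i\tau\le t_{\max}$.

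Suppose that the users removed in the first i rounds have decided by time 4iτ. A server peeled in round i + 1 then has at most β(s) undecided users, so it is not overbooked. It stops missing by time (4i+1)τ, and all its users decide by time 4(i+1)τ.

Thus everyone has decided by time 4τR. No server is then overbooked, since it would have an undecided user. ∎

Mistakes lower the thresholds of some servers, so we need peeling to tolerate this. Call a server *heavy* if its degree exceeds $\Delta=(\log n)^{1/3}$, and *light* otherwise.

**Lemma 5.** *W.h.p. the heavy servers can be partitioned into clusters, determined by the placement and each of total degree O(log n), so that the following holds. Let β = κ on light servers and β ≥ 1 on heavy servers.*

1. *If σ ≥ 3, then β-peeling removes all users in O(log log n) rounds.*
2. *If σ = 2, it does so in O(log log n + z) rounds, where z is the largest number of servers with β = 1 in one cluster. Moreover, any j servers of a cluster include at least j/3 of which no two share a user.*

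The proof is in Appendix A. We can now locate the critical window.

**Theorem 6.** *In the setting of Section II-A, with diffuse or concentrated popularity and any of the three policies, there is a constant C such that τ ≥ Cw implies T = O(τ log n) w.h.p.*

*Proof.* An overbooked server with at most k committed items has more than κ − k undecided users. We bound k by Lemmas 2 and 3.

*Diffuse popularity.* The probability that j users of some server want the same item is at most $n(c\sigma)^jp_1^{j-1}$. This is o(1) for a large constant j. For large C we have $\rho_0^{x_1}\ge j$, so no overbooked server has a committed item. We take β ≡ κ.

*Concentrated popularity.* For large C we have $\rho_0^{x_\kappa}>2L$. Under FIFO and RANDOM, $x_1=x_\kappa$, so we again take β ≡ κ.

Under LRU, an overbooked server has at most κ − 1 committed items. A light one has none, because
$$\rho_0^{x_1}\ge L^{\gamma/\kappa}\ge L^{1/e}>\Delta.$$
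We take β = 1 on heavy servers and β = κ on light servers.

In every case Lemma 5 gives O(log n) rounds, and Lemma 4 applies. ∎

**Theorem 7.** *In the same setting, there is a constant η > 0 such that τ ≤ ηw implies T = ∞ w.h.p.*

The proof is in Appendix B. It shows that the sequence of crowds in Lemma 3 does occur, at all the candidates of some user.

## III. Convergence Time

Call the combination of LRU, concentrated popularity and σ = 2 *exceptional*. In this case κ ≥ 2, and we put
$$y=x_{\kappa-1}\le\tfrac12,\qquad\theta=\frac{y}{1+y}.$$
A server that has lost κ − 1 slots can be overbooked by just two undecided users. With two choices such servers form paths, which clear one server at a time from their ends.

**Theorem 8.** *In the setting of Theorem 6, the following lower bounds hold w.h.p. for τ ≥ ηw, and the upper bounds hold w.h.p. for τ ≥ Cw.*

1. *Outside the exceptional case, $T=\Theta(\tau\log\log n)$.*
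2. *In the exceptional case,*
$$\Omega\big(\tau\log\log n+\tau^{1-\theta}L\big)\le T\le O\big((\tau+\tau^{1-\theta}\log n)\log\log n\big).$$

The proof is in Appendix C.

By Theorems 7 and 8, the best convergence time over all windows is $\Theta(w\log\log n)$ outside the exceptional case. In the exceptional case it is $w(\log n)^{\delta+o(1)}$, where
$$\delta=1-\theta(1+\gamma)=\frac1{(\kappa+1)(1+y)}>0.$$
Here we used $y\gamma=\kappa/(\kappa+1)$. So for LRU with concentrated popularity, at any load below both thresholds, three choices beat two by a factor $(\log n)^{\delta+o(1)}$.

## IV. Related Work

The model and algorithm are due to Liu, Sitaraman and Towsley [1]. Their bound on the LRU miss probability is the starting point of Lemma 1, and corresponds to giving each rival item a single user. We know of no earlier improvement of their window, and no earlier lower bound on it.

Their simulations, with 1000 users, show faster convergence under greater skew. Our results concern the worst user as n grows, for whom skew is harmful. They also reverse two familiar rankings by stationary hit rate, under which LRU beats FIFO [7] and uniform popularity is the worst case for LRU [8]. Describing LRU by exponential clocks is classical [6].

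Molloy [3] gives the core threshold, and Jiang, Mitzenmacher and Thaler [2] bound the number of peeling rounds below it. The observation that small sparse subgraphs shrink geometrically under peeling, used in Appendix A, is Gao's [4]. These works assume an exact degree test. The counting of tree components in Appendix B goes back to Erdős and Rényi [9]. In classical balanced allocation, a third choice improves the maximum load only by a constant factor [5].

## V. Conclusion

For fixed cache size and loads below the peeling threshold, we found the order of the shortest window with which Go-With-The-Winner converges. Under diffuse popularity it is logarithmic. Under concentrated popularity it is longer, and for κ ≥ 2 it is longest under LRU, which hides overload from crowds most effectively. The results are asymptotic, and the configurations behind the lower bounds may need very large n to appear. Growing cache sizes, and popularity between our two regimes, remain open.

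## Appendix

### A. Proof of Lemma 5

We use [2, Theorem 1]: if κ + σ ≥ 4 and c < c\*, then w.h.p. *ordinary* peeling, with β ≡ κ, removes all edges in r = O(log log n) rounds.

**(1) Small sets are sparse.** Consider sets of $k\le\sqrt n$ edges that cover a set V of exactly v servers, with at least h further edges meeting V. Their expected number is at most
$$\binom nv\binom{\lfloor cn\rfloor}{k}\Big(\frac vn\Big)^{\sigma k}2^{-h}e^{c\sigma v}\le e^{O(k)}\Big(\frac vn\Big)^{(\sigma-1)k-v}2^{-h}.$$
Summing over k and v shows that w.h.p. every set of $k\le\sqrt n$ edges has the following properties.

- (a) $v\ge(\sigma-\frac98)k$.
- (b) If the set is connected, so that $v\le(\sigma-1)k+1$, then V has total degree O(k + log n).
- (c) If $v\le(\sigma-1)k$, then V has total degree O(k log log n).

For σ = 2, property (a) shows that every subgraph on O(log n) servers has a vertex of degree at most 2. Greedy selection then gives the last assertion of the lemma, once clusters are shown to be this small.

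**(2) Confining the damage.** Join two heavy servers if they are within distance 2r, and let the clusters be the resulting components. A connected part of a cluster with j ≤ log n members is covered by a connected set of at most 2rj edges. By (b), its total degree is O(rj + log n). This degree exceeds jΔ, so j = O(log n/Δ). Hence every cluster has O(log n/Δ) members and total degree O(log n).

Assign to each edge a *head*, namely a server that removes it in ordinary peeling. Each server heads at most κ edges. In order of removal, call an edge *tainted* if its head is heavy, or lies on a tainted edge removed in an earlier round. By induction on rounds, β-peeling removes every untainted edge no later than ordinary peeling does.

Every tainted edge is reached from a heavy server by a chain of at most r edges. The first is headed by that server, and each later one by a server of the previous edge. So a heavy server accounts for at most $\sum_{i\le r}(\kappa\sigma)^i=(\log n)^{O(1)}$ tainted edges, all within distance r of it.

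After r rounds, the remaining edges therefore split into vertex-disjoint pieces of polylogarithmic size, one for each cluster. The heavy servers of a piece belong to its cluster.

**(3) Clearing a piece.** Suppose that a piece currently has k edges covering v servers.

If σ ≥ 3, then by (a) at least $2v-\sigma k\ge\sigma k/4$ of these servers have one remaining edge. Each round removes at least k/4 edges, so O(log log n) rounds suffice.

If σ = 2, then κ ≥ 2, and (a) gives 2k ≤ 16v/7. At least v/3 servers thus have at most two remaining edges. While v ≥ 6z, each round removes at least v/6 servers. After O(log log n) rounds at most 6z remain, and 6z more rounds suffice unless the process gets stuck.

In a stuck piece all remaining degrees are at least 2, so v ≤ k. At least 5v/7 of them equal 2, and those servers must be heavy. Their original total degree is Ω(kΔ), which contradicts (c). ∎

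*Remark.* For σ = 2 our model permits repeated edges, and the bound on r extends to them. W.h.p. there are at most log n repeats. Apply [2] without them and declare them tainted. The count in step (2) leaves polylogarithmically many edges, which step (3) with β ≡ κ clears in O(log log n) rounds. For σ ≥ 3 there are w.h.p. no repeats.

### B. Proof of Theorem 7

**(1) Finding patterns.** A *pattern* is a hypertree with g users and v = (σ−1)g + 1 servers, together with a condition on the users' items. Our conditions have probability $(\log n)^{-O(g)}$. Indeed, in the concentrated case they can be met using items 1, …, κ + 1, and in the diffuse case we ask only that certain items be distinct.

Let X count the components of the placement that realize the pattern. If g ≤ εL for a small constant ε, then
$$\mathbb EX\ge\binom nv\binom{\lfloor cn\rfloor}g n^{-\sigma g}(\log n)^{-O(g)}e^{-O(g)}\ge ne^{-O(g\log\log n)}\ge n^{2/3}.$$
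The factor $e^{-O(g)}$ is the probability that no other user touches the chosen servers.

Distinct components are disjoint. Two disjoint potential components occur together with $1+O(g^2/n)$ times the product of their probabilities. By Chebyshev's inequality, $X\ge\sqrt n$ w.h.p.

Components evolve independently. So *any behavior of the pattern that has probability at least $n^{-1/3}$ occurs somewhere w.h.p.*

**(2) Short windows.** Take κ + 1 users with distinct items that all list s first, and whose other candidates have no other users. With probability $(\kappa+1)^{-(\kappa+1)(\tau+1)}$, they begin by taking turns, each making τ + 1 consecutive requests. All of them then decide on s, so T = ∞.

This proves the theorem for $\tau\le c_0\log n$, where $c_0$ is a small constant, and it settles the diffuse case. From now on τ = Ω(log n).

**(3) Constructing the pattern.** A *timer of depth d* is a user with one *parent* server and σ − 1 *child* servers. If d = 1, the child servers have no other users. If d > 1, each child server is the parent of κ timers of depth d − 1, and its κ + 1 users want distinct items. These are its *key users*.

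We attach timers to a skeleton of ℓ servers, called *hubs*, and some users, called *links*. We use two skeletons, each with a parameter k.

- The *star* has k = κ. It consists of one link, which wants item κ + 1, and its ℓ = σ candidates as hubs.
- The *path*, used in Appendix C, has σ = 2 and k = κ − 1. Its ℓ + 1 links alternate with its ℓ hubs, and want items κ and κ + 1 alternately. Each end link is a timer of depth 2σk + 1 whose parent is the adjacent hub.

Color the hubs with 1, …, σ so that hubs sharing a link have different colors. Let ρ → ∞ with ℓ = o(ρ).

At a hub of color q, for each 1 ≤ i ≤ k, attach a *crowd* of $\lceil\rho^{x_i}\rceil$ timers that want item i and have the hub as parent. The crowd's *stage* is t = σ(k − i) + q, and its timers have depth 2t. Name one member the *anchor* and another the *deputy*. The key users of a hub are its anchors and links, which want κ + 1 distinct items.

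The pattern has $g=O(\ell\rho^{x_k})$ users. Our parameters will ensure g ≤ εL.

**(4) Scripting the requests.** Put m = 4σκ + 1, so that
$$d(m+1)\le(d+1)(m-1)\qquad\text{for }d\le2\sigma\kappa.\tag{2}$$
Divide time into *epochs*. Each consists of a *burst* of length 1 followed by a free period of length $\tau/(m+\frac12)$. The *setup* is the first 2σk(m+1) epochs. An anchor of stage t is *active* in the m + 1 epochs that follow epoch (2t−2)(m+1).

The script of a burst is a sequence of blocks. There is one block for each server s that has key users and each user v of s, except for an active anchor at its hub. In this block, the κ key users of s whose items differ from that of v ring in turn, κ times over, and then v rings. Under RANDOM, we also require the first eviction at s in the block to remove the item of v if it is cached.

The script ends with one ring of each active anchor. Finally, we insert a ring of the deputy immediately before every ring of an active anchor.

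If v and these key users are attached to s, the block gives v a miss at s under each policy. The inserted rings do not interfere, since they never request the item of v at s.

An epoch is *good* if the following three conditions hold.

- The rings in its burst follow the script exactly, as do the prescribed evictions.
- It is *regular*, meaning that every clock rings more than τ/(m+1) and fewer than τ/m times.
- No active anchor misses at its hub.

In regular epochs, a clock rings fewer than τ times in m epochs and at least τ + 1 times in m + 1 epochs. This gives two facts.

- (F1) A user that misses at s in each of the first e ≥ 0 epochs, for as long as it is undecided, does not decide on s in the first e + m − 1 epochs.
- (F2) A user that is alone at a server after epoch e has decided by the end of epoch e + m + 1.

**(5) Behavior in good epochs.** The following statements hold during the setup, as long as the epochs are good.

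*(i) A timer of depth d does not decide on a child server in the first d(m−1) epochs.* For d = 1, use (F1) with e = 0. For d > 1, the timers below it stay attached to its child servers for (d−1)(m−1) epochs, by induction. So it misses there in each of these epochs, and (F1) applies. This argument uses only the scripts and regularity.

*(ii) Each anchor decides on its hub by the end of its active epochs, and no link decides.* By (i) and (2), neither the anchor nor its deputy leaves the hub before these epochs end. During them the anchor receives more than τ consecutive hits there. So anchors never leave their hubs.

Until some link decides, all key users of hubs are therefore attached, and every link misses at its hubs in every epoch. By (F1), (i) and (2), no link can be the first to decide.

*(iii) Each non-anchor of stage t leaves its hub by the end of epoch 2t(m+1).* Consider this user and the timers below it. We claim that one of depth d does not decide on its parent in the first (d+1)(m−1) epochs.

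The crowd member itself misses at the hub in every epoch, by (ii). For a lower timer, all key users of its parent stay attached for d(m−1) epochs, by (i) and the claim for the timer above it. In both cases (F1) proves the claim.

Now work upwards from depth 1. By (F2), the claim and (2), each of these timers of depth d decides on a child server by the end of epoch d(m+1).

**(6) Bounding the probability of a good setup.** Condition on the earlier epochs being good. The script has b = O(g) rings, so the burst follows it with probability at least
$$\kappa^{-O(g)}e^{-g}/b!=e^{-O(g\log g)}.$$
Since g = o(τ), the epoch is then regular except with probability $e^{-\Omega(\tau)}$.

Suppose that the anchor of crowd i is active at a hub. By (i)–(iii), the hub begins the epoch with exactly crowds 1, …, i, the other anchors, and its links attached. If the epoch is scripted and regular, (i) and (F1) show that none of them leaves during it.

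We may therefore analyze the free period with this set of users held fixed. The anchor's requests in the burst are hits, because each follows a request of the deputy. By (1), its exposure is at most $2^\kappa/\rho$. By Lemma 1, its next τ requests all hit with probability at least $(1-2^\kappa K/\rho)^\tau$.

Hubs that are active together have the same color, so they share no users and these events are independent. Given the burst, the epoch is thus good with probability at least
$$e^{-O(\ell\tau/\rho)}-e^{-\Omega(\tau)}.$$
The second term is negligible because ℓ = o(ρ). The setup has O(1) epochs, so
$$\mathbb P(\text{the setup is good})\ge\exp\big(-O(g\log g+\ell\tau/\rho)\big).\tag{3}$$

**(7) Choosing the parameters.** Use the star with $\rho=(\varepsilon'L)^\gamma$. Then g = O(ε′L), and τ ≤ ηw gives $\tau/\rho\le\eta(\varepsilon')^{-\gamma}\log n$. Choose ε′ small and then η small, so that g ≤ εL and (3) is at least $n^{-1/3}$.

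W.h.p. some copy of the pattern has a good setup. In that copy, items 1, …, κ are committed at every candidate of the link. The link wants item κ + 1 and is always attached to some candidate. Hence some server is overbooked at all times. ∎

### C. Proof of Theorem 8

**(1) Upper bounds.** Outside the exceptional case, the thresholds in the proof of Theorem 6 satisfy β ≡ κ, or else σ ≥ 3. Lemmas 4 and 5 then give T = O(τ log log n). The same holds in the exceptional case if $\tau>(\log n)^{\kappa+1}$, since then $\rho_0^{x_1}>2L$ and we can take β ≡ κ.

In the remaining case, put $\rho=\tau^{1/(1+y)}/(\log\log n)^2$, so that
$$\tau^\theta/\log\log n\le\rho^y\le\tau^\theta,\qquad\tau/\rho=\tau^\theta(\log\log n)^2.$$
Give a heavy server threshold 1 if it is ρ-lucky or has degree above $\rho^y$, and threshold 2 otherwise. Light servers keep threshold κ. Lemma 3 with k = κ − 1, together with the proof of Theorem 6, shows that Lemma 4 applies to these thresholds. It remains to bound z.

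A cluster has total degree O(log n), so it contains $O(\log n/\rho^y)$ servers of degree above $\rho^y$.

Now let s have degree $d\le\rho^y$. A *certificate* at s consists of a user u, a set B, a starting index at most $2t_{\max}$, and nested sets $A_1\supseteq\dots\supseteq A_{\tau-1}\ni u$ of users of s. We require that each $A_i$, taken as the set of attached users, gives u exposure at least 1/ρ against B. There are at most $\tau^d$ nested sequences, and hence $\exp(O(\tau^\theta\log\log n))$ certificates.

Consider the τ − 1 gaps between rings of u that follow the starting index. Let $Y_i$ indicate that, among the rings of $A_i$ in the i-th gap, every item of B is requested after the last request for the item of u. Here we count the ring that opens the gap, but not the one that closes it. The $Y_i$ are independent, and the proof of Lemma 1 gives $\mathbb P(Y_i=1)\ge1/(K\rho)$.

Call the certificate *valid* if $\sum Y_i\le d$. This has probability $e^{-\Omega(\tau/\rho)}$. So s has a valid certificate with probability at most $e^{-2\tau^\theta}$.

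If s is ρ-lucky, the actual sets of attached users give a valid certificate, because $Y_i=1$ forces a miss unless someone leaves during that gap. Validity depends only on the clocks of the users of s. Given the placement, it is therefore independent across servers that share no user.

The probability that some cluster contains j such servers with valid certificates, no two sharing a user, is at most $n\,(O(\log n))^je^{-2j\tau^\theta}$. This is o(1) for $j=\lceil2\log n/\tau^\theta\rceil$. By the last assertion of Lemma 5, w.h.p.
$$z=O\big(1+\tau^{-\theta}\log n\log\log n\big).$$
Lemmas 4 and 5 now give the upper bound.

**(2) The lower bound Ω(τ log log n).** Take a timer of depth $d=\lfloor\log\log n/(3\log(\kappa\sigma))\rfloor$, modified so that all σ of its candidates are child servers. This pattern has $g=O((\log n)^{1/3})$ users and asks only for distinct items, so it occurs in both popularity regimes.

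Its first d(m−1) epochs are scripted and regular with probability $e^{-O(dg\log g)}=n^{-o(1)}$. By the argument for statement (i) of Appendix B, the top user is undecided throughout them. Each epoch lasts Ω(τ).

**(3) The lower bound $\Omega(\tau^{1-\theta}L)$.** In the exceptional case, use the path with
$$\rho=\tau^{1/(1+y)},\qquad\ell=\lfloor\varepsilon'L/\tau^\theta\rfloor.$$
By step (2), we may assume ℓ ≥ log log n. Since τ ≥ ηw and δ < 1/3, we have $\ell\le(\log n)^{1/3}=o(\rho)$. Both g and ℓτ/ρ are $O(\ell\tau^\theta)=O(\varepsilon'L)$. So for small ε′, (3) gives a good setup with probability at least $n^{-1/4}$.

After a good setup, only anchors and links are attached to hubs. Continue for ℓm more epochs, scripting only the hub blocks of these O(ℓ) users and requiring regularity only of their clocks. This succeeds with probability $e^{-O(\ell^2\log\ell)}=n^{-o(1)}$.

An inner link misses at both its hubs in every epoch in which it and its two neighboring links stay undecided. By (F1) and induction on i, every link at least i steps from both ends is undecided for the first i(m−1) epochs. The middle link thus waits for time Ω(ℓτ). By step (1) of Appendix B, this happens somewhere w.h.p. ∎
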